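# On the Hardness of Improving on Traffic "Reprofiling": The Multi-Hop Fluid Case

Claude

*Autonomous unpublished manuscript*

**Abstract.** On one link, the least bandwidth that meets the deadlines of token bucket flows has a closed form, and simple schedulers often approach it once flows are reprofiled. This paper studies the network version under a fluid model: routes are fixed and have at most $H$ links, any scheduler is allowed, and total bandwidth is to be minimized. Static priorities, one per deadline, with a peak-rate reprofiler at every hop come within a factor $3+2\ln H$ of the optimum. The main result is that, unless P = NP, no polynomial-time method has a much better worst-case guarantee. For every sufficiently large fixed $H$, the optimum on general topologies is NP-hard to approximate within $\Omega(\log H/(\log\log H)^3)$. This uses the recent Unique Games Theorem. The earlier 2-to-2 Games Theorem gives $(\log H)^{1-o(1)}$. Both bounds hold whether or not schedulers know future arrivals.

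## I. Introduction

A network that promises hard delay bounds must have enough bandwidth for every arrival pattern its traffic contracts allow. For token bucket contracts on one link, Song, Qiu, Guérin and Sariowan [1] give a formula for the least bandwidth any scheduler needs, and show that earliest deadline first (edf) attains it. Against this benchmark, they find that *reprofiling*, which spends part of a flow's deadline on smoothing it, often lets simple schedulers do almost as well.

Their sequel [2] treats networks, but optimizes within one architecture, namely reprofilers and service curve schedulers. This leaves open the question that the benchmark answered on one link. Could a different scheduler, or a sharper delay analysis, guarantee the same deadlines with nearly minimum bandwidth? The paper makes the following contributions, for total bandwidth on fixed routes of at most $H$ links:

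- It shows that, for large fixed $H$ and general topologies, the minimum over all schedulers is NP-hard to approximate within an almost logarithmic factor (Theorem 3). Unless NP = coNP, the same barrier applies to every method whose guarantees can be *checked* efficiently, however long it searches for them (Corollary 4).
- It notes that static priorities, with one level per deadline and per-hop reprofiling, achieve a logarithmic factor (Proposition 1). Their worst-case ratio is therefore within $O((\log\log H)^3)$ of the best achievable in polynomial time, unless P = NP.
- It shows that exact admission control is coNP-hard on three hops, if zero token rates and parallel links are allowed (Proposition 2).

The results use the fluid model of [1], so packet sizes play no part in the hardness. Theorem 3 is asymptotic, and its constants give no information at practical hop counts.

Section II gives the model. Section III treats static priorities and Section IV arbitrary schedulers. Section V constructs the hard networks. Sections VI and VII cover related works and conclusions. The longer proofs are in the appendices.

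## II. Model Formulation

A network is a directed graph whose links have no propagation delay and unlimited buffers. Flow $i$ has a profile $(r_i,b_i)$, an end-to-end deadline $d_i>0$, and a route, which is a simple path of at most $H$ links. Its cumulative arrivals $A_i$ are nondecreasing, right-continuous and zero before time $0$, with
$$A_i(t)-A_i(s)\le b_i+r_i(t-s)\qquad (s<t).$$

A *schedule* gives nondecreasing cumulative departures $A_i\ge D_{i,1}\ge D_{i,2}\ge\cdots\ge 0$ at the successive hops of each flow. Link $\ell$ transmits at total rate at most $R_\ell$. Deadlines are met if $D_{i,\mathrm{last}}(t+d_i)\ge A_i(t)$ for all $i$ and $t$.

A bandwidth vector $\boldsymbol R$ is *feasible* if every conforming arrival pattern has a schedule that meets all deadlines. It is *causally feasible* if these schedules can be chosen so that departures up to any time depend only on arrivals up to that time. The two versions of the problem are
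$$\textbf{OPT:}\qquad C^\circ=\inf_{\boldsymbol R\text{ feasible}}\sum_\ell R_\ell,\qquad C^*=\inf_{\boldsymbol R\text{ causally feasible}}\sum_\ell R_\ell .$$
Clearly $C^\circ\le C^*$. Both allow centralized schedulers of any complexity.

Applying the formula of [1, Proposition 1] to the flows that cross link $\ell$ gives
$$R^*_\ell=\max\Big\{\sum_i r_i,\ \max_h\frac1{d_h}\sum_{i:\,d_i\le d_h}\big(b_i+r_i(d_h-d_i)\big)\Big\}.$$
Every feasible vector has $R_\ell\ge R_\ell^*$. To see this, let all sources be greedy from time $0$ and count the data that must cross $\ell$ by a given time.

## III. Static Priorities with Reprofiling

In front of every link on its route, pass flow $i$ through a greedy shaper with envelope
$$\psi_i(t)=r_it+b_i\min\{1,\,2t/d_i\}.$$
This adds a peak rate to its token bucket. Each link gives higher priority to shorter deadlines.

**Proposition 1.** *This scheme meets all deadlines with $R_\ell=(3+2\ln H)R^*_\ell$. Its total bandwidth is therefore at most $(3+2\ln H)\,C^\circ$.*

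The proof, in Appendix A, is a short application of network calculus. The scheme uses nothing about a link beyond the flows that cross it and the bound $H$, so one might expect a global method to do much better.

## IV. Arbitrary Schedulers

### A. Three Hops

An efficient exact test, like the single-link formula, is already out of reach on short routes.

**Proposition 2.** *With $H=3$, and with zero token rates and parallel links allowed, deciding whether a given vector is feasible is coNP-hard. So is deciding whether it is causally feasible.*

The proof is in Appendix B.

### B. Many Hops

A *unique game* consists of a finite vertex set $V$, an alphabet $[Q]$, and a probability distribution on constraints $(u,v,\pi)$, where $u\ne v$ and $\pi$ permutes $[Q]$. A labeling $\phi:V\to[Q]$ satisfies a constraint if $\pi(\phi(u))=\phi(v)$. The *value* of the game is the largest probability of satisfaction.

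For every fixed $\gamma>0$ there are polynomial-time reductions from 3SAT to unique games over a fixed alphabet under which unsatisfiable formulas have value at most $\gamma$, and satisfiable formulas have value at least

- **(G1)** $1/2-\gamma$, by the 2-to-2 Games Theorem [3];
- **(G2)** $1-\gamma$, by the Unique Games Theorem [4], a 2026 preprint.

**Theorem 3.** *There are constants $c_1,c_2,H_0>0$ with the following property. For every fixed $H\ge H_0$, given a network with routes of at most $H$ links and a number $W$, it is NP-hard to distinguish*
$$C^*\le W\qquad\text{from}\qquad C^\circ>g(H)\,W,$$
*where*
$$g(H)=\frac{\log H}{2^{c_1\sqrt{\log\log H}}}\ \text{ using (G1)},\qquad g(H)=\frac{c_2\log H}{(\log\log H)^3}\ \text{ using (G2)}.$$
*The networks have positive token rates and no parallel links.*

A *sound test* is a polynomial-time algorithm that reads a network, a vector $\boldsymbol R$ and a certificate, the last two of size polynomial in the network's, and accepts only if $\boldsymbol R$ is feasible. The certificate could list priorities, shaper settings or service curves, or solve a polynomial-size linear program that bounds delays.

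**Corollary 4.** *Fix $H\ge H_0$ and take $g$ from Theorem 3.*

1. *Unless P = NP, no polynomial-time algorithm always returns a feasible vector of total bandwidth at most $g(H)C^*$.*
2. *Unless NP = coNP, every sound test has a network on which it accepts no vector of total bandwidth at most $g(H)C^*$.*

*Proof.* In the first case of Theorem 3, such a vector has total at most $g(H)W$. In the second case, no feasible vector does. An algorithm would therefore decide 3SAT, and a test would give short certificates of unsatisfiability. ∎

## V. Constructing Hard Networks

The source of high bandwidth is a *wave*. Suppose that the successive links of a route are congested during successive time intervals, and that these intervals cover a bit's deadline. The bit must then cross some link while that link is congested. We build a network with $K$ deadline scales in which a satisfying assignment lets the sources create waves at all scales at once. The main work is to show that, for an unsatisfiable formula, one causal scheduler handles *every* arrival pattern with little bandwidth.

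Let $B\ge2$ be a power of two, and let $L$ be an integer above a sufficiently large absolute constant. Put
$$K=B^L,\qquad N=2^K,\qquad m=K^2,\qquad M_j=m^j\,2^{B^j}\ \ (1\le j\le L),\qquad \delta=M_L^{-10L}.$$
Let $\theta=1/10$ when using (G1), and $\theta=1-1/L$ when using (G2). Constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute.

### A. From Formulas to Random Walks

A *walk system* consists of:

- a finite set $X$ of *states*, partitioned into *clouds* whose common size is a power of two and at least $1/\delta$;
- a positive probability measure $\mu$ on $X$, uniform within each cloud;
- a permutation $\tau$ of $X$ that maps each cloud to itself;
- a Markov kernel $P$ that is reversible for $\mu$, commutes with $\tau$, and has all entries at most $\delta$.

Means and $L^2$ norms on $X$ refer to $\mu$. A function $f:X\to[0,1]$ is *$\alpha$-thin* if its average over every cloud is at most $\alpha$. A set is $\alpha$-thin if its indicator is.

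**Proposition 5.** *For fixed $B$ and $L$, a 3SAT formula can be mapped in polynomial time to a walk system with the following properties.*

1. *If the formula is satisfiable, the system is **coherent**. That is, there are a map $\lambda:X\to\mathbb Z_N$ with $\lambda(\tau x)=\lambda(x)+1$, and unions of clouds $G_0,\dots,G_L$ with $\mu(G_0)\ge1/5$, such that*
$$P\big(x,\{x'\in G_j:\lambda(x')=\lambda(x)\}\big)\ge\theta(1-1/L)\qquad(x\in G_{j-1},\ 1\le j\le L).$$
2. *Otherwise the system is **expanding**. That is, for every $\alpha\in(0,1]$ and every $\alpha$-thin $f$,*
$$\|Pf\|^2\le\alpha^{1/(2L)}\,\mathbb Ef+\delta.\tag{1}$$

The proof, in Appendix C, follows the long code analysis of [5].

### B. From Random Walks to Networks

**Links.** Each state $x$ has its own *chain* of $K$ links in series. A *connector* link joins the end of each chain to the start of every other chain. Chains are long only to make the cost of connectors negligible.

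**Trees.** For each *scale* $k\in\{0,\dots,K-1\}$, let $k_j=B^j\lfloor k/B^j\rfloor$, so that $k_0=k$ and $k_L=0$. Define an ordered tree $T_k$ of depth $L$ as follows. A node of depth $j-1$ has $m$ children for each *shift*
$$e\in\{\,p\,2^{k_j}:\ 0\le p<2^{k_{j-1}-k_j}\}.$$
The *offset* of a node is the sum of the shifts on its path from the root.

There are $m^j2^{k-k_j}\le M_j$ nodes at depth $j\ge1$, and at most $2M_L$ nodes in all. The number of leaves is $H_k=m^L2^k$. Each leaf offset in $\{0,\dots,2^k-1\}$ arises from exactly one sequence of shifts.

**Flows.** Draw the root's state from $\mu$. Given a node's state $x$, independently draw the state of each child from $P(\tau^ex,\cdot)$, where $e$ is that child's shift. Let $\Pr_k$ be the law of the resulting assignment $\omega=(x_c)_{c\in T_k}$. Every $x_c$ has law $\mu$.

Each $\omega$ of positive probability with distinct leaf states becomes a flow. It visits the chains of its leaves in order of offset, with ties broken in a fixed way. With $\rho_\omega=\Pr_k(\omega)/H_k$, its parameters are
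$$b_\omega=2^k\rho_\omega,\qquad r_\omega=b_\omega/N,\qquad d_\omega=2^{k+1}.$$
Routes are simple and have at most $(K+1)M_L\le4^K$ links. For fixed $B$ and $L$, the construction takes polynomial time.

**Segments and blocks.** The *segment* $\sigma_c$ is the assignment restricted to the subtree rooted at $c$. A *$j$-block* is a set of $B^j$ scales with the same $k_j$. The construction has the following property.

> **(S)** The law of $\sigma_c$ is the same for all nodes $c$ of depth $j$, and for all scales in one $j$-block.

### C. Bandwidth Requirements

**Proposition 6.** *If the system is coherent, then $C^\circ\ge K^2\theta^L/640$.*

The proof is in Appendix D. The map $\lambda$ tells the sources when to congest each chain.

**Proposition 7.** *If the system is expanding, then $C^*=O(L^3BK)$. This is achieved by a causal, centralized scheduler that holds data only at the ingress, so that no queue forms inside the network.*

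The proof is in Appendix E. The scheduler is an adaptive reprofiler built on three observations. First, token buckets allow a cloud to carry dense traffic of a given scale only rarely, so flows with much longer deadlines can wait out those periods. Second, where traffic is sparse, expansion lets each flow ignore all but one segment at each depth. Third, by (S), all scales in a block can share that segment as they would share a single link.

*Proof of Theorem 3.* Let $W$ be the bound of Proposition 7. Propositions 5–7 give a gap of
$$\Omega\big(K\theta^L/(L^3B)\big)$$
on routes of at most $4^K$ links. In both cases below, take the largest $L$ with $4^K\le H$.

With (G2), take $B=2$. Then $K=\Theta(\log H)$, $L=O(\log\log H)$ and $\theta^L\ge1/4$.

With (G1), take $B=2^L$. Then $K=2^{L^2}\ge2^{-O(L)}\log H$ and $L=O(\sqrt{\log\log H})$, and the gap is $K\,2^{-O(L)}$. ∎

## VI. Related Works

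*a) Single links.* The optimality of edf goes back to [6], [7]. Reprofiling for static priority and first-in-first-out links is optimized in [1].

*b) Shaping in networks.* Static priority with per-hop regulators is due to Zhang and Ferrari [8], and per-hop shaping is analyzed in [9]. The closest work on bandwidth minimization is [2]. Andrews and Zhang [10] study how far link-by-link conditions are from sufficient when sessions have arbitrary delay requirements. Proposition 1 and the wave argument belong to these lines of work. The contribution here is the inapproximability of the optimum over all schedulers.

*c) Hardness.* Exact worst-case delay analysis under arbitrary multiplexing is NP-hard [11], but there the scheduler is adversarial rather than chosen. Deadline scheduling on fixed paths is NP-hard when capacity is allocated in discrete units [12]. Robust network design is coNP-hard [13], with routing as the decision and with demands that constrain one another. Here data are divisible, routes are fixed, and each source is constrained separately.

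*d) Techniques.* Proposition 5 adapts the reduction of Khot, Kindler, Mossel and O'Donnell [5] and relies on [14]. A related expansion gap, under a different hypothesis, appears in [15]. The tree of correlated states was suggested by Derrida's generalized random energy model [16]. The ordering in Lemma 9 is a form of smallest-last ordering [17].

## VII. Conclusion and Future Work

For fluid networks with general topologies, and unless P = NP, the best polynomial-time ratio for total bandwidth lies between $\Omega(\log H/(\log\log H)^3)$ and $3+2\ln H$, where the lower bound uses [4]. Static priorities with reprofiling attain the upper bound. More elaborate schedulers can do far better on particular networks, as Proposition 7 shows. The obstacle is recognizing those networks.

Removing the $\log\log H$ factors remains open. So do the best ratios for small $H$, and for restricted topologies such as lines and trees.

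## References

[1] J. Song, J. Qiu, R. Guérin, H. Sariowan, "On the benefits of traffic 'reprofiling': The single hop case," arXiv:2104.02222.

[2] J. Qiu, J. Song, R. Guérin, H. Sariowan, "On the benefits of traffic 'reprofiling': The multiple hops case, Part I," *IEEE/ACM Trans. Netw.*, 2024. arXiv:2404.09087.

[3] S. Khot, D. Minzer, M. Safra, "Pseudorandom sets in Grassmann graph have near-perfect expansion," *Ann. Math.*, 2023, completing I. Dinur, S. Khot, G. Kindler, D. Minzer, M. Safra, "Towards a proof of the 2-to-1 games conjecture?," STOC, 2018.

[4] OpenAI, "The Unique Games Theorem," preprint, September 2026, github.com/openai/math.

[5] S. Khot, G. Kindler, E. Mossel, R. O'Donnell, "Optimal inapproximability results for MAX-CUT and other 2-variable CSPs?," *SIAM J. Comput.*, 2007.

[6] L. Georgiadis, R. Guérin, A. Parekh, "Optimal multiplexing on a single link: Delay and buffer requirements," *IEEE Trans. Inf. Theory*, 1997.

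[7] J. Liebeherr, D. Wrege, D. Ferrari, "Exact admission control for networks with a bounded delay service," *IEEE/ACM Trans. Netw.*, 1996.

[8] H. Zhang, D. Ferrari, "Rate-controlled static-priority queueing," INFOCOM, 1993.

[9] L. Georgiadis, R. Guérin, V. Peris, K. Sivarajan, "Efficient network QoS provisioning based on per node traffic shaping," *IEEE/ACM Trans. Netw.*, 1996.

[10] M. Andrews, L. Zhang, "Satisfying arbitrary delay requirements in multihop networks," INFOCOM, 2008.

[11] A. Bouillard, L. Jouhet, É. Thierry, "Tight performance bounds in the worst-case analysis of feed-forward networks," INFOCOM, 2010.

[12] G. Ahani, P. Wiatr, D. Yuan, "Routing and scheduling of network flows with deadlines and discrete capacity allocation," arXiv:1905.04719.

[13] C. Chekuri, G. Oriolo, M. G. Scutellà, F. B. Shepherd, "Hardness of robust network design," *Networks*, 2007.

[14] E. Mossel, R. O'Donnell, K. Oleszkiewicz, "Noise stability of functions with low influences: Invariance and optimality," *Ann. Math.*, 2010.

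[15] P. Raghavendra, D. Steurer, M. Tulsiani, "Reductions between expansion problems," CCC, 2012.

[16] B. Derrida, "A generalization of the random energy model which includes correlations between energies," *J. Physique Lett.*, 1985.

[17] D. Matula, L. Beck, "Smallest-last ordering and clustering and graph coloring algorithms," *J. ACM*, 1983.

[18] J.-Y. Le Boudec, P. Thiran, *Network Calculus*, Springer, 2001.

## Appendix A. Proof for Proposition 1

Fix a link $\ell$ and a flow $h$ that crosses it. Sums below run over flows crossing $\ell$. Put $T=d_h/(2H)$ and $F(y)=\sum_{d_i\le y}b_i$, so that $F(y)\le R_\ell^*y$. Then
$$\sum_{d_i\le d_h}b_i\min\{1,2T/d_i\}=\int_0^1F\big(\min\{d_h,2T/u\}\big)\,du\le2TR^*_\ell\int_0^1\min\{H,1/u\}\,du .$$
The last integral equals $1+\ln H$. Adding the token rates gives $\sum_{d_i\le d_h}\psi_i(T)\le R_\ell T$. A busy period of these flows therefore lasts at most $T$, which bounds the delay of flow $h$ at the link.

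Each shaper offers the service curve $\psi_h$, and $\psi_h\otimes\psi_h=\psi_h$ because $\psi_h$ is concave and vanishes at $0$. By concatenation [18, Sections 1.4–1.5], the route offers $\psi_h$ delayed by at most $HT=d_h/2$. Since $\psi_h(t+d_h/2)\ge b_h+r_ht$, the end-to-end delay is at most $d_h$. ∎

## Appendix B. Proof for Proposition 2

Given a loopless digraph $(V,E)$ and an integer $n\ge0$, it is NP-complete to decide whether some vertex set has more than $n$ outgoing arcs. (Replace each edge of a MAX-CUT instance by two opposite arcs.) After adding $|E|+1$ isolated arcs and raising $n$ by that number, we may assume $1\le|E|\le2n$.

Put $\varepsilon=1/(4n+2)$ and $\beta=|E|/\varepsilon$. The network has three stages. Each vertex $v$ has a first-stage link $\ell_v$ and a second-stage link $\ell'_v$, both of bandwidth $2\beta$. The third stage is one link $\ell_0$ of bandwidth $n+\frac12$. There are two kinds of flows:

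- Vertex $v$ has a flow with profile $(0,2\beta)$, deadline $1$ and route $(\ell_v,\ell'_v)$.
- Arc $(u,v)$ has a flow with profile $(0,1)$, deadline $3$ and route $(\ell_u,\ell'_v,\ell_0)$.

**Some set $S$ has more than $n$ outgoing arcs.** Release the bursts of those arcs and of the vertices in $S$ at time $0$. Release the other vertex bursts at time $1$. Each vertex burst needs all of both its links for one time unit. So the released arcs cannot use the first stage before time $1$, or the second before time $2$. At least $n+1$ units must then cross $\ell_0$ during $[2,3]$, which is impossible.

**No such set exists.** Serve vertex flow $v$ on both its links at rate $\beta$, except during $[t_v,t_v+1]$, when it gets rate $2\beta$. Here $t_v$ is the first time its backlog is at least $\beta$, or $\infty$ if there is none.

Data that arrive before $t_v$ wait at most $1$. If the queue stays nonempty during $[t_v,t_v+1)$, the flow's whole allowance $2\beta$ is served by $t_v+1$. Otherwise, after the queue empties, at most $\beta$ units remain to arrive. So vertex flows meet their deadlines.

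Call $\ell_v$ and $\ell_v'$ *blocked* during $[t_v,t_v+1]$. At other times they give each arc flow rate $1/\varepsilon$. A bit thus spends at most $\varepsilon$ unblocked time at each of its first two links, and reaches $\ell_0$ within $2+2\varepsilon$.

Link $\ell_0$ runs edf on the end-to-end deadlines. By the usual busy period argument, it succeeds if, for all $s<t$, the data that reach it at or after $s$ and are due by $t$ total at most $(n+\frac12)(t-s)$. Such data exist only if $t-s\ge1-2\varepsilon$, and then this allowance is at least $n$. If $t-s\ge2-2\varepsilon$, the allowance is at least $2n\ge|E|$, which suffices.

Suppose $t-s<2-2\varepsilon$. A counted bit of arc $(u,v)$ arrived by $t-3$ and took more than $1+2\varepsilon$ to reach $\ell_0$. It was therefore blocked at both links. This gives
$$t_u\le t-3+\varepsilon\qquad\text{and}\qquad t_v\ge s-1-\varepsilon>t-3+\varepsilon .$$
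All counted arcs thus leave the set $\{u:t_u\le t-3+\varepsilon\}$, so they carry at most $n$ units. The vector is causally feasible. ∎

## Appendix C. Proof for Proposition 5

For $g:\mathbb Z_N^Q\to[0,1]$, let $\mathcal T_\eta g(y)$ be the mean of $g$ after each coordinate of $y$ is independently kept with probability $\eta$ and otherwise resampled uniformly. Let $g=\sum_{S\subseteq[Q]}g_S$ be the Efron–Stein decomposition, and put
$$\mathrm{Inf}^{\le D}_q(g)=\sum_{S\ni q,\ |S|\le D}\|g_S\|^2 .$$
These influences are convex in $g$, are each at most $1$, and sum to at most $D$.

We use the low-degree form of [14, Theorem 4.4]. Given $N$, $\eta<1$ and $\delta>0$, there are $D$ and $\zeta>0$, independent of $Q$, such that
$$\max_q\mathrm{Inf}_q^{\le D}(g)\le\zeta\quad\Longrightarrow\quad\langle g,\mathcal T_\eta g\rangle\le\Gamma_\eta(\mathbb Eg)+\delta/2 .$$
Here $\Gamma_\eta(p)$ is the probability that two standard Gaussians with correlation $\eta$ both lie below their $p$-quantile. Gaussian hypercontractivity gives $\Gamma_\eta(p)\le p^{2/(1+\eta)}$. We take $\eta=(1-1/L)^2$, so that $\Gamma_\eta(p)\le p^{1+1/(2L)}$.

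**The system.** Apply (G1) or (G2) with
$$\gamma<\min\{\delta\zeta^2/(32D),\ L^{-L}/10\}.$$
Symmetrize the game so that $(u,v,\pi)$ and $(v,u,\pi^{-1})$ are equally likely. The *weight* of a vertex is its probability of being $u$. Discard vertices of weight zero. Enlarge the alphabet, by taking its product with a set on which all constraints act as the identity, until $(1-1/(2L))^Q\le\delta$. These steps preserve the value.

Let $X=V\times\mathbb Z_N^Q$, with clouds $\{u\}\times\mathbb Z_N^Q$. Let $\mu$ be the vertex weight times the uniform measure, and let $\tau$ add $1$ to all $Q$ coordinates.

A step of $P$ from $(u,y)$ draws a constraint $(u,v,\pi)$ conditionally on $u$ and moves to $(v,z)$. Independently for each $q$, the coordinate $z_{\pi(q)}$ copies $y_q$ with probability $1-1/L$ and is otherwise uniform. This kernel is reversible and commutes with $\tau$. Its entries are at most $(1-1/(2L))^Q\le\delta$, and $N^Q\ge1/\delta$. So this is a walk system.

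**Satisfiable formulas.** Fix an optimal labeling $\phi$. We need vertex sets $V_0,\dots,V_L$, with $V_0$ of weight at least $1/5$, such that a constraint at any $u\in V_{j-1}$ is satisfied and ends in $V_j$ with probability at least $\theta$.

Under (G2), let $V_L=V$, and let $V_{j-1}$ consist of all vertices with this property. If $w_j$ is the weight outside $V_j$, Markov's inequality gives $w_{j-1}\le L(\gamma+w_j)$. Hence $w_0\le2\gamma L^L\le1/5$.

Under (G1), repeatedly delete any vertex whose constraint is satisfied and ends at an undeleted vertex with probability below $1/10$. Satisfied constraints initially have mass at least $2/5$. Each deletion removes satisfied mass at most $1/5$ times the weight of the vertex. The remaining vertices therefore have weight at least $1/5$. Use them for every $V_j$.

In both cases take $G_j=V_j\times\mathbb Z_N^Q$ and $\lambda(u,y)=y_{\phi(u)}$. A satisfied constraint preserves $\lambda$ with probability at least $1-1/L$, so the system is coherent.

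**Unsatisfiable formulas.** Let $f$ be $\alpha$-thin. Put $f_v=f(v,\cdot)$ and
$$g_u(y)=\mathbb E\,[f_v(y\circ\pi^{-1})\mid u].$$
Then $\|Pf\|^2=\mathbb E_u\langle g_u,\mathcal T_\eta g_u\rangle$. The means of the $g_u$ are at most $\alpha$ and average to $\mathbb Ef$.

If (1) fails, then vertices $u$ of total weight more than $\delta/2$ have a coordinate $q(u)$ with $\mathrm{Inf}^{\le D}_{q(u)}(g_u)>\zeta$. Give each vertex $v$ the list of coordinates whose influence on $f_v$ is at least $\zeta/2$. It has at most $2D/\zeta$ entries. By convexity, for each such $u$, the coordinate $\pi(q(u))$ is in the list of $v$ with probability at least $\zeta/2$.

Let each vertex toss a fair coin and take as its label either its $q(\cdot)$ or a random entry of its list. If the chosen option is unavailable, any label will do. The expected satisfied mass is at least
$$\frac\delta2\cdot\frac\zeta2\cdot\frac14\cdot\frac\zeta{2D}>\gamma,$$
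a contradiction. ∎

## Appendix D. Proof for Proposition 6

Identify $\mathbb Z_N$ with $\{0,\dots,N-1\}$. Fix a scale $k$ and draw $\omega$ from $\Pr_k$.

**Good flows.** Call the root *good* if its state lies in $G_0$ and has $\lambda$-value $\lambda_0<N/2$. Since $\lambda$ is uniform on each cloud, this has probability at least $1/10$. Call a node $c$ of depth $j$ *good* if its parent is good, $x_c\in G_j$, and $\lambda(x_c)=\lambda_0+\mathrm{offset}(c)$. Offsets are below $N/2$, so this sum does not wrap around.

Given the states on the path to a good node, its children are independently good, each with probability at least $p=\theta(1-1/L)\ge1/20$. By Hoeffding's inequality, the probability that some good internal node has fewer than $p(1-1/L)m$ good children at some shift is at most
$$2M_L\exp\big(-K^2/(200L^2)\big).$$
The probability that two leaves share a state is at most $M_L^2\delta$. Since $M_L\le4^K$ and $K\ge2^L$, these two bounds total less than $1/20$ for large $L$.

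So with probability at least $1/20$, the assignment $\omega$ is a flow that has at least
$$\big(\theta(1-1/L)^2m\big)^L\ge\theta^Lm^L/16$$
good leaves at *every* offset. Call such a flow good.

**The wave.** Let *phase* $n$ be the interval $(2n,2n+2]$. Each good flow, of every scale, releases its burst at time $2\lambda_0$ and sends nothing else. Its bits must cross their route during phases $\lambda_0,\dots,\lambda_0+2^k-1$.

Fix a schedule that meets the deadlines, and a bit of a good flow. Let $e$ be the least offset such that the bit has crossed all chains of offset $e$ by the end of phase $\lambda_0+e$. The last offset qualifies, so $e$ exists. If $e>0$, the bit finished offset $e-1$ only after phase $\lambda_0+e-1$ ended. In all cases, it therefore crosses *every* chain of offset $e$ during phase $\lambda_0+e$. In particular, it crosses at least $\theta^Lm^L/16$ chains $x$ during their own phase $\lambda(x)$.

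Let $R_x$ be the smallest bandwidth in chain $x$. That link sends at most $2R_x$ units during phase $\lambda(x)$. Since $b_\omega=\Pr_k(\omega)/m^L$,
$$2\sum_xR_x\ \ge\ \sum_k\sum_{\omega\text{ good}}b_\omega\,\frac{\theta^Lm^L}{16}\ \ge\ \frac{K\theta^L}{320}.$$
The total bandwidth is at least $K\sum_xR_x$. ∎

## Appendix E. Proof for Proposition 7

Put $\alpha_j=M_j^{-8L}$ and $s_j=9L\log_2M_j$.

### A. Removing the Additive Error

**Lemma 8.** *There is a set $Y\subseteq X$ with $\mu(Y)\le1/(2KM_L)$ such that, for each $j$, every $\alpha_j$-thin $f$ that vanishes on $Y$ satisfies $\|Pf\|^2\le M_j^{-3}\,\mathbb Ef$.*

*Proof.* Fix $j$ and start with $S=\emptyset$. Let $Y_j$ consist of $S$ and all clouds in which $S$ has density above $\alpha_j$. As long as some $\alpha_j$-thin set $S'$ disjoint from $Y_j$ has $\|P1_{S'}\|^2>M_j^{-3}\mu(S')$, add $S'$ to $S$ and update $Y_j$.

The set $S$ remains $2\alpha_j$-thin. Cross terms are nonnegative, so $\|P1_S\|^2\ge M_j^{-3}\mu(S)$. By (1), the same quantity is at most $2M_j^{-4}\mu(S)+\delta$. Hence $\mu(S)\le\delta M_j^4$, and
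$$\mu(Y_j)\le\mu(S)/\alpha_j\le\delta M_j^{8L+4}.$$

When the process stops, the required inequality holds for all $\alpha_j$-thin sets disjoint from $Y_j$. Their indicators are the vertices of the polytope of $\alpha_j$-thin functions vanishing on $Y_j$, because $\alpha_j$ times the cloud size is an integer. Convexity extends the inequality to that polytope. Take $Y=\bigcup_jY_j$. The choice of $\delta$ gives the bound on $\mu(Y)$. ∎

Call a flow *reserved* if any node of its tree has a state in $Y$. Give it dedicated bandwidth $\rho_\omega$ along its route, and send it at that rate. Since $\rho_\omega\ge r_\omega$, its delay is at most $b_\omega/\rho_\omega=2^k$. A union bound over nodes gives
$$\sum_k\Pr\nolimits_k(\text{reserved})\le1.\tag{2}$$

### B. Windows and Home Paths

Divide time into unit *slots*. A *$k$-window* is an interval $[n2^k,(n+1)2^k)$ with $n$ an integer, and an *epoch* is a $K$-window. An unreserved flow of scale $k$ will send, in each $k$-window, the data that arrived in the preceding one. Doing so meets its deadline.

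Write this volume as $2b_\omega a$, where $a=a(\omega,t)$ is constant over the slots $t$ of the window. Put $a=0$ if $\omega$ is reserved or is not a flow. At most $2b_\omega$ units arrive in an interval of length $N$, so
$$\text{for each }\omega,\text{ the values of }a\text{ over the windows of an epoch sum to at most }1.\tag{3}$$

From now on, expectations at scale $k$ are over $\omega\sim\Pr_k$. They are weighted sums over flows, and the arrival pattern is arbitrary.

Call a cloud $U$ *$(k,j)$-busy* during a $k$-window if $\mathbb E[a\mid x_c\in U]>\alpha_j/M_j^2$ for some node $c$ of depth $j$ in $T_k$. There are at most $M_j$ such nodes, so by (3),
$$\text{each cloud is }(k,j)\text{-busy for at most }2^kM_j^{8L+3}\text{ slots per epoch.}\tag{4}$$

**Lemma 9.** *Fix a scale $k$ and a $k$-window. Using only the values of $a$ in that window, one can choose for every $\omega$ a preferred child of each internal node so that*
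$$\mathbb E\big[a\,1\{c\text{ is not preferred}\}\ \big|\ \sigma_c=\sigma\big]\le1/M_j\tag{5}$$
*for each node $c$ of depth $j\ge1$ and each segment $\sigma$ whose root lies in a cloud that is not $(k,j)$-busy.*

*Proof.* Fix $j$ and consider only segments of positive probability. Call $\sigma$ *heavy* if its root cloud is not busy and $\mathbb E[a\mid\sigma_c=\sigma]>1/M_j$ for some node $c$ of depth $j$.

Let $\mathcal S$ be any nonempty set of heavy segments, and put $f(x)=\Pr(\sigma_c\in\mathcal S\mid x_c=x)$. By (S), this does not depend on $c$. It vanishes on busy clouds, and on $Y$ because reserved flows have $a=0$. On any other cloud, Markov's inequality and a union bound over $c$ show that its average is at most $M_j\cdot M_j\cdot\alpha_j/M_j^2=\alpha_j$. So Lemma 8 applies to $f$.

For distinct siblings $c,c'$ with shifts $e,e'$, conditional independence and Cauchy–Schwarz give
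$$\Pr(\sigma_c\in\mathcal S,\ \sigma_{c'}\in\mathcal S)=\mathbb E_x\big[Pf(\tau^ex)\,Pf(\tau^{e'}x)\big]\le\|Pf\|^2\le M_j^{-3}\,\mathbb Ef .$$
Sum this over the at most $M_j^2$ ordered sibling pairs. Since $\mathbb Ef=\Pr(\sigma_c\in\mathcal S)$, some $\sigma\in\mathcal S$ satisfies
$$\sum_{(c,c')}\Pr(\sigma_{c'}\in\mathcal S\mid\sigma_c=\sigma)\le1/M_j.\tag{6}$$

Start with all heavy segments and repeatedly remove one that satisfies (6) for the current set. Number them $1,2,\dots$ in order of removal, and give all other segments the number $0$. Each node of depth $j-1$ prefers a child whose segment has the largest number.

If $\sigma$ is not heavy, (5) is immediate. Suppose $\sigma_c=\sigma$ is heavy and $c$ is not preferred. Then some sibling's segment has at least as large a number, so it was still present when $\sigma$ was removed. Now (5) follows from (6) and $a\le1$. ∎

Following preferred children from the root defines the flow's *home path* for the window. For $0\le j\le L$, let $c$ be a uniformly random node of depth $j$, independent of $\omega$, and put
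$$\Lambda_{k,j}(\sigma,t)=\mathbb E\big[a\,1\{c\text{ is on the home path}\}\ \big|\ \sigma_c=\sigma\big].$$
This is at most $1$. By (3), its sum over the slots of an epoch is at most $2^k$.

### C. The Scheduler

An unreserved flow of scale $k$ *pauses* in slot $t$ if, for some $j\in\{1,\dots,L\}$, either of the following holds.

- **(P1)** One of its nodes of depth $j$ has its state in a cloud that is $(k',j)$-busy at $t$, for some $k'\le k-s_j$.
- **(P2)** The segment $\sigma$ at depth $j$ of its home path satisfies $\sum_{k'<k,\ k'_j=k_j}\Lambda_{k',j}(\sigma,t)>4L$.

In other slots it sends at rate $4\rho_\omega a$ over its entire route, until its volume for the window is exhausted. These decisions use only data that arrived before the current windows began, so the scheduler is causal.

**Deadlines.** Fix a window of the flow. By (4), the number of slots paused under (P1) is at most
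$$\sum_jM_j\cdot M_j^{8L+3}\cdot2^{k-s_j+1}\le2^{k+1}\sum_jM_j^{-1}\le2^k/4 .$$
For each $j$, the segment in (P2) is fixed during the window, and the sum in (P2) totals less than $2^k$ over the epoch. It therefore exceeds $4L$ in at most $2^k/(4L)$ slots. So (P2) also pauses at most $2^k/4$ slots.

At least $2^k/2$ slots remain. They carry $4\rho_\omega a\cdot2^k/2=2b_\omega a$ units, as required.

### D. Bandwidth

Let $\tilde a$ equal $a$ when the flow is not paused, and $0$ otherwise. Define $\tilde\Lambda$ like $\Lambda$, with $\tilde a$ in place of $a$. Within a $j$-block, (P2) makes $\tilde\Lambda_{k,j}(\sigma,t)$ vanish once the values of $\Lambda$ at smaller scales total more than $4L$. Since $\tilde\Lambda\le\Lambda\le1$, every $j$-block $\mathcal B$ satisfies
$$\sum_{k\in\mathcal B}\tilde\Lambda_{k,j}(\sigma,t)\le4L+1.\tag{7}$$
This also holds for $j=0$, where each block is a single scale.

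Fix a chain $x$ and a slot $t$. At each scale, let $c_0,\dots,c_L$ be the path to a uniformly random leaf, independent of $\omega$. Since $\rho_\omega=\Pr_k(\omega)/H_k$, the total unreserved rate on the chain is at most
$$4\mu(x)\sum_k\mathbb E\,[\tilde a\mid x_{c_L}=x].\tag{8}$$
We split the sum according to where this path leaves the home path.

**1) It never leaves.** By (7) with $j=L$, this contributes at most $4L+1$.

In the other two cases, there is a $j$ such that $c_{j-1}$ is on the home path and $c_j$ is not preferred. Let $U$ be the cloud of $x_{c_j}$.

**2) $U$ is not $(k,j)$-busy.** Condition further on the path and on $\sigma_{c_j}$, which together determine $x_{c_L}$. By (5), the contribution of all $k$ and $j$ is at most $K\sum_jM_j^{-1}\le1$.

**3) $U$ is $(k,j)$-busy.** Fix $j$. Let $\kappa(U)$ be the least scale $k'$ for which $U$ is $(k',j)$-busy at $t$. Put $J(U)=[\kappa(U),\kappa(U)+s_j)$, or $J(U)=\emptyset$ if there is no such scale. In the present case, (P1) shows that $\tilde a>0$ only if $k\in J(U)$.

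Fix a $(j-1)$-block $\mathcal B$. Consider the pair formed by $\sigma_{c_{j-1}}$ and the position of $c_L$ within the subtree of $c_{j-1}$. This pair determines $U$ and $x_{c_L}$. By (S), it has the same law for all $k\in\mathcal B$. The position is independent of $(\omega,c_{j-1})$, so the conditional mean of $\tilde a\,1\{c_{j-1}\text{ is on the home path}\}$ given the pair is $\tilde\Lambda_{k,j-1}(\sigma_{c_{j-1}},t)$. By (7), the block therefore contributes at most
$$(4L+1)\,\Pr\big(\mathcal B\cap J(U)\ne\emptyset\ \big|\ x_{c_L}=x\big).\tag{9}$$

The conditional law of $U$ in (9) is the same for every block. Indeed, $P$ is reversible and commutes with $\tau$, so $x_{c_j}$ is obtained from $x$ by $L-j$ steps of $P$ and a power of $\tau$, and $\tau$ preserves clouds. An interval $J(U)$ meets at most $s_j/B^{j-1}+2$ blocks. Summing (9) over blocks and over $j$ gives at most
$$(4L+1)\sum_{j=1}^L\Big(\frac{9L\,(B^j+2jL\log_2B)}{B^{j-1}}+2\Big)=O(L^3B).$$

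Thus (8) is $O(L^3B)\,\mu(x)$ in every slot, for every conforming arrival pattern. Give each link of chain $x$ this bandwidth. Over all chains, this costs $O(L^3BK)$. By (2), reserved flows add at most $K$ on the chains.

Finally, no flow ever sends faster than $4\rho_\omega$. Dedicating that rate on each of its fewer than $H_k$ connectors costs at most $4\sum_k\sum_\omega\rho_\omega H_k\le4K$.

The total bandwidth is $O(L^3BK)$. No link receives data faster than it can transmit them, so no queue forms inside the network. ∎
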